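\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\Cover}{\textsc{Cover}}

\begin{document}

\title{Characterizing Read-Only Differential Obliviousness\\ for Decomposable Search Problems with Hidden Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beimel, Nissim, and Zaheri asked which computational tasks admit efficient differentially oblivious algorithms. We answer this question for static decomposable search problems, in the setting where queries are stateless, read-only, and unlimited in number. Records consist of a key and a payload. The access pattern must be differentially private in the keys and independent of the payloads. We do not bound the preprocessing time.

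We show that, up to factors polylogarithmic in the number $n$ of records and the size of the key universe $X$, differential obliviousness for \emph{worst-case} data costs the same space and query time as \emph{perfect} obliviousness for keys drawn \emph{independently from an arbitrary known distribution}. In particular, any such data structure with privacy parameters $(1,1/4)$ and small constant error can be made $(\eps,0)$-differentially oblivious with overhead $O(\eps^{-1}\log^2|X|\log^3 n)$.

We apply the characterization to halfspace range searching, and to deterministic data structures for group sums that have few distinct access patterns. We also prove that the dependence on the universe is necessary. For prefix sums over $U$ keys in space $s$, read-only queries with $\eps\le1$ need $\Omega(\min\{n,1/\delta,\log^*U-\log^*s\})$ probes, and $\Omega(\min\{n,\log U/\log s\})$ probes when $\delta=0$.
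\end{abstract}

\section{Introduction}

A server that stores an encrypted data structure sees which cells each query reads. Over many queries, such observations can suffice to reconstruct the data~\cite{KKNO16}. Oblivious RAM (ORAM)~\cite{GO96} prevents this by continually moving the data. The price is that every query rewrites the memory, so clients need write access and must coordinate with each other. This paper asks when a data structure that is written once, and only read afterwards, can protect its records for an unlimited number of queries.

\subsection{Differential Obliviousness without ORAM}

An algorithm is \emph{differentially oblivious}~\cite{CCMS19} if its access pattern is a differentially private~\cite{DMNS06} function of its input. Beimel, Nissim, and Zaheri~\cite{BNZ19} studied this notion for algorithms that read only part of their input. They gave positive and negative examples, and proposed the problem of identifying the tasks for which the notion is useful.

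One of their examples is answering prefix sum queries on a fixed dataset. Their private search spends part of the privacy budget on each call. To support unboundedly many queries, they gradually move the records into an ORAM. With preprocessing there is an alternative for some problems: publish a private index once, and let it determine all later accesses. This has been done for range queries~\cite{CCMS19,SAA18,QKMNK23} and for approximate nearest neighbor search~\cite{HY26}. Each of these constructions has its own design and its own privacy analysis. We know of no earlier criterion for when such a structure exists.

\subsection{This Work: A Characterization}

We consider \emph{decomposable} problems~\cite{BS80}, where the answer on a union of datasets is obtained by combining the answers on the parts. Examples are range counting, range sums, and range minima, for any family of ranges. A record has a key from a finite universe $X$ and a payload, which may be null. A \emph{scheme} is a static data structure with stateless read-only queries. It is \emph{payload-hiding} if its access patterns are chosen from the keys alone. Privacy is statistical, and it protects the records and not the queries. Section~\ref{sec:def} gives the definitions.

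\paragraph{The equivalence.}
Suppose that the keys were drawn independently from a distribution $\mu$ known to the designer. The designer could then fix all access patterns in advance, for instance by placing bucket boundaries at the quantiles of $\mu$. Nothing about the data would leak. Call a query algorithm \emph{oblivious on independent keys} if, for every $\mu$, some fixed choice of access patterns accommodates a sample from $\mu^n$ with probability at least $1/2$. This condition mentions neither neighboring datasets nor noise. Our main theorem says that it captures worst-case differential obliviousness.

\begin{theorem}\label{thm:main}
Fix a decomposable problem on $n$ records with key universe $X$.
\begin{enumerate}
\item Suppose that it has a query algorithm with space $s$ and time $t$ that is oblivious on independent keys. Then for all $0<\eps\le1$ and $0<\beta<1$ it has a payload-hiding $(\eps,0)$-differentially oblivious scheme with error $\beta$, space $\Lambda s+\Gamma$, and time $\Lambda t+\Gamma$, where
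\[
\Lambda=O(\eps^{-1}\log^2|X|\log^2n),\qquad \Gamma=O(\eps^{-1}\log n\log(1/\beta)).
\]
\item Suppose that it has a payload-hiding $(\eps,\delta)$-differentially oblivious scheme with space $s$, time $t$, $\delta\le1/4$, and error at most $e^{-\eps}/8$. Then it has a query algorithm with space $Ls$ and time $Lt$ that is oblivious on independent keys, where $L=O(e^\eps\log n)$.
\end{enumerate}
\end{theorem}

Both transformations run the given query algorithm, unchanged, on several memories placed side by side. They allow arbitrary encodings of the records, and the time spent searching an index is included in $t$. Applying one after the other gives a general privacy amplification.

\begin{corollary}\label{cor:pure}
For a decomposable problem, every payload-hiding $(1,1/4)$-differentially oblivious scheme with error at most $1/22$ yields, for each $0<\eps\le1$, an $(\eps,0)$-differentially oblivious scheme with error $1/n$. Space and query time grow by a factor $O(\eps^{-1}\log^2|X|\log^3n)$.
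\end{corollary}

The hypothesis is weak: with $\delta=1/4$, the given scheme may publish a random quarter of the keys.

Theorem~\ref{thm:main} concerns space and query time. The preprocessing that it provides is not computationally efficient. Its overhead is also larger than that of an ORAM. What it gains is that queries need no writes and no state.

\paragraph{Sums.}
In Section~\ref{sec:sums} we use the theorem to obtain two constructions without any further privacy analysis. The first answers halfspace range sums on the grid $[U]^d$, for fixed $d$, with the near-linear space and $n^{1-1/d+\eta}$ query time of partition trees, up to a factor $\mathrm{polylog}(nU)/\eps$. The second starts from an \emph{arbitrary} deterministic, adaptive, non-private data structure for sums in an abelian group. It increases the query time by a factor polynomial in the word size and $1/\eps$. Its space is governed by the number of distinct access patterns of the original structure.

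\paragraph{Lower bounds.}
Prefix sums on independent keys take time $O(\log n)$ whatever the universe size $U$. In Section~\ref{sec:lower} we show that differential obliviousness must pay for the universe. For $\eps\le1$, schemes with space $s$ need $\Omega(\min\{n,1/\delta,\log^*U-\log^*s\})$ probes. When $\delta=0$ they need $\Omega(\min\{n,\log U/\log s\})$ probes. These are cell-probe bounds, and they do not assume payload hiding. Thus, over a large enough universe and with $\delta\le1/n$, no stateless read-only replacement for the ORAM in~\cite{BNZ19} beats a linear scan by more than a constant factor. A known interior point algorithm shows that the dependence on $\log^*U$ is nearly tight.

\subsection{Background Work}

The closest works are those of Chan et al.~\cite{CCMS19} and Beimel et al.~\cite{BNZ19}, the outsourced databases of Kellaris et al.~\cite{KKNO17}, and the private indexes cited above. The lower bounds in~\cite{PY19,PPY19,LMWY20} concern hiding the \emph{operations}, and do not apply when only the data is private. Doubly efficient private information retrieval~\cite{LMW23} hides accesses to a read-only memory from computationally bounded adversaries, assuming the hardness of Ring-LWE. Our adversary is unbounded.

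Our proofs use several known ideas. Conditioning on a few coordinates to remove correlations is due to Montanari~\cite{Mon08} and Raghavendra and Tan~\cite{RT12}. Austin~\cite{Aus20} relates multivariate correlation to mixtures of product measures in transportation distance. Running the exponential mechanism~\cite{MT07} on a data-independent prior underlies the characterization of pure private learning in~\cite{BNS13}, and Cummings et al.~\cite{CLRRW16} use that mechanism to privatize short coordination messages. Private greedy covering goes back to Gupta et al.~\cite{GLMRT10}. Section~\ref{sec:converse} is similar in spirit to the use of public samples to purify local privacy~\cite{BNS18}. Section~\ref{sec:lower} adapts the packing and Ramsey methods from the private learning of thresholds~\cite{BKN10,ALMM19}, where a $\log^*$ lower bound was first proved in~\cite{BNSV15}. Yao~\cite{Yao81} introduced Ramsey arguments for cell-probe bounds.

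\section{Definitions}\label{sec:def}

\subsection{Model of Computation}

We use a RAM with $w$-bit words and a small private cache. Keys, payloads, queries, answers, and addresses fit in $O(1)$ words, and $n,|X|\ge2$ and $w\ge\log n$. A dataset $(\x,\vv)$ has keys $x_1,\dots,x_n\in X$ and payloads $v_1,\dots,v_n$. The payload $0$ is called \emph{null}. A problem is \emph{decomposable} if the answer to a query $q$ is
\[
g(q,x_1,v_1)\oplus\dots\oplus g(q,x_n,v_n),
\]
where $\oplus$ is the operation of a commutative monoid and $g(q,a,0)$ is its identity. We assume that $g$ and $\oplus$ take constant time. The same formula defines the answer for any multiset of records.

A \emph{query algorithm} with space $s\ge2$ and time $t\ge1$ receives $q$, reads from a memory \emph{image} $M$ of $s$ words, and halts within $t$ steps. It may be adaptive and may toss coins. It does not write to $M$ and keeps no state between queries. The image is \emph{correct} for a dataset if every execution on every query returns the right answer.

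A \emph{scheme} is a query algorithm together with a randomized \emph{builder} that maps datasets to images. The builder is run privately by the data owner, who then uploads the $s$ words in order. The scheme has \emph{error} $\beta$ if, for every dataset, the image is correct with probability at least $1-\beta$.

\subsection{Differentially Oblivious Schemes}

Two datasets are \emph{neighbors} if they differ in one record. A randomized map $\mathcal B$ is \emph{$(\eps,\delta)$-private} if $\Pr[\mathcal B(D)\in S]\le e^\eps\Pr[\mathcal B(D')\in S]+\delta$ for all neighbors $D,D'$ and all sets $S$.

Following~\cite{BNZ19}, a computationally unbounded adversary chooses queries adaptively and sees the addresses that each query reads. It sees neither the contents nor the answers. The scheme is \emph{$(\eps,\delta)$-differentially oblivious} if the view of every such adversary, with any number of queries, is $(\eps,\delta)$-private.

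\begin{definition}[Layout]
The \emph{layout} of an image $M$ is the table that lists, for each query, the distribution of the address sequence that the query reads on $M$.
\end{definition}

The next lemma is proved in Appendix~\ref{app:layout}.

\begin{lemma}\label{lem:layout}
A scheme is $(\eps,\delta)$-differentially oblivious if and only if the layout of the builder's image is $(\eps,\delta)$-private.
\end{lemma}

\begin{definition}[Payload hiding]
A layout $\sigma$ \emph{serves} a multiset of keys if, for every assignment of payloads to these keys, some correct image has layout $\sigma$. A \emph{payload-hiding scheme with error $\beta$} first chooses a layout from $\x$ alone, and this layout serves $\x$ with probability at least $1-\beta$. It then outputs an image with that layout, which is correct whenever the layout serves $\x$.
\end{definition}

For a scheme that never errs, this just says that the distribution of the layout does not depend on $\vv$. Payload hiding is what allows us to pad a dataset with dummy records.

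\subsection{Obliviousness on Independent Keys}

\begin{definition}
A query algorithm is \emph{oblivious on independent keys} if, for every distribution $\mu$ on $X$, some layout $\sigma_\mu$ serves $\x\sim\mu^n$ with probability at least $1/2$.
\end{definition}

A builder that always uses $\sigma_\mu$ is perfectly oblivious. Only its correctness relies on the distribution.

If a layout serves a multiset then it serves all sub-multisets, since keys can be given null payloads. This is the only property of layouts that the main proofs use, so we isolate it.

\begin{definition}[Hereditary system]
A \emph{hereditary system} on $X$ is a finite set $\Sigma$ of \emph{plans}. Each plan $\sigma$ has a nonempty family $\F_\sigma$ of multisets of keys that is closed under taking sub-multisets. For a list $P=(\sigma_1,\dots,\sigma_k)$, with repetitions allowed, the \emph{leftover} $\lft(\x;P)$ is the least number of entries to delete from $\x$ so that the rest splits into parts $\y_1\in\F_{\sigma_1},\dots,\y_k\in\F_{\sigma_k}$. The system \emph{fits independent samples} if for every $\mu$ there is a plan $\sigma_\mu$ with $\Pr_{\x\sim\mu^n}[\x\in\F_{\sigma_\mu}]\ge1/2$.
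\end{definition}

\section{From Independent Keys to Differential Obliviousness}\label{sec:forward}

In this section we prove the combinatorial form of the first part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cover}
Suppose that a hereditary system fits independent samples, and let $0<\eps\le1$ and $0<\beta<1$. There is an $(\eps,0)$-private algorithm that maps $\x\in X^n$ to a list $P$ of $O(\eps^{-1}\log^2|X|\log^2n)$ plans such that, for every $\x$, with probability at least $1-\beta$,
\[
\lft(\x;P)=O\big(\eps^{-1}\log n\,(\log^2|X|+\log(n/\beta))\big).
\]
\end{theorem}

\paragraph{Intuition.}
One would like to use the plan for the empirical distribution of $\x$, but that distribution reveals the data. A private estimate of it is not obviously useful either, because $\F_\sigma$ may impose arbitrary joint constraints on many keys.

Instead we use the minimax theorem to pass to a random dataset with an arbitrary, correlated distribution. After a small fraction of its keys is revealed, the remaining keys can be cut into blocks that are close to independent samples. They are close in Hamming distance, which suffices for a hereditary family. The right plan is thus determined by much fewer than $\eps n$ bits, and the exponential mechanism can find it. Copies of this plan hold a constant fraction of the keys, and we repeat.

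\paragraph{A prior on plans.}
Entropy and divergence are measured in nats. We use Marton's transportation inequality~\cite{Mar86}: for every distribution $\nu$ on $X^m$ and $\mu$ on $X$, there is a coupling of $\nu$ and $\mu^m$ with expected Hamming distance at most $\sqrt{m\,\KL(\nu\|\mu^m)/2}$.

Let $\ell=\lceil\ln|X|\rceil$, and write $\sigma^K$ for the list of $K$ copies of $\sigma$.

\begin{lemma}\label{lem:prior}
Suppose that the system fits independent samples, and let $192\ell\le K\le r\le n$ be integers. There is a distribution $\pi_r$ on plans such that for every $\y\in X^r$,
\[
\Pr_{\sigma\sim\pi_r}\big[\lft(\y;\sigma^K)\le 7r/8\big]\ \ge\ \tfrac18\exp(-64\ell^2r/K).
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to take an arbitrary random $Y\in X^r$ and find one plan that achieves this probability over $Y$. The leftover does not depend on the order of the entries. We may therefore permute them at random and assume that $Y$ is exchangeable.

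Let $J=32\ell$ and $m=\lceil r/K\rceil\le2r/K$. Then $Jm\le r/3$. Put $h_i=H(Y_{i+1}\mid Y_1,\dots,Y_i)$. Exchangeability gives $\ell\ge h_0\ge h_1\ge\dots\ge0$. Hence some $i\in\{0,m,\dots,(J-1)m\}$ satisfies
\[
h_i-h_{i+m}\le\ell/J=1/32.
\]
Let $Z=(Y_1,\dots,Y_i)$, let $\mu_Z$ be the distribution of $Y_{i+1}$ given $Z$, and let $\sigma_Z=\sigma_{\mu_Z}$.

Consider any block $B$ of $m$ coordinates after the $i$-th. Given $Z$, each coordinate in $B$ has distribution $\mu_Z$. By the chain rule and exchangeability,
\[
\E_Z\,\KL\big(\mathrm{law}(Y_B\mid Z)\,\big\|\,\mu_Z^m\big)
= mh_i-H(Y_B\mid Z)=\sum_{j=0}^{m-1}(h_i-h_{i+j})\le\frac m{32}.
\]
Apply Marton's inequality for each value of $Z$, and then Jensen's inequality. We obtain a random $W\in X^m$ that has distribution $\mu_Z^m$ given $Z$, and whose expected Hamming distance from $Y_B$ is at most $m/8$.

Since $m\le n$, heredity gives $\Pr[W\in\F_{\sigma_Z}]\ge1/2$. When $W\in\F_{\sigma_Z}$, the entries on which $Y_B$ agrees with $W$ also form a member of $\F_{\sigma_Z}$. So the largest sub-multiset of $Y_B$ in $\F_{\sigma_Z}$ has expected size at least $m/2-m/8=3m/8$.

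Take $\lfloor(r-i)/m\rfloor\le K$ disjoint blocks. Together they have at least $r-Jm\ge2r/3$ coordinates. Using one copy of $\sigma_Z$ for each block gives
\[
\E\big[r-\lft(Y;\sigma_Z^K)\big]\ge r/4.
\]
The quantity inside the expectation is at most $r$, so it is at least $r/8$ with probability at least $1/8$. Finally, $Z$ takes at most $e^{\ell Jm}\le\exp(64\ell^2r/K)$ values. For one of these values $z$, the event that $Z=z$ and $\lft(Y;\sigma_z^K)\le7r/8$ has the required probability.
\end{proof}

\paragraph{The algorithm.}
Algorithm \Cover{} appears in Figure~\ref{fig:cover}. It never commits to a set of leftover keys, since that set could change completely between neighboring datasets. It only uses their minimum number.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Algorithm \Cover}\end{center}
\small
Input: keys $\x\in X^n$.
\begin{enumerate}
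\item Set $R=\lceil16\ln n\rceil$, $\eps'=\eps/R$, $K=\lceil4096\ell^2/\eps'\rceil$, and $r^*=K+(64/\eps')\ln(8R/\beta)$.
\item Start with $r=n$ and an empty list $P$.
\item While $r>r^*$:
\begin{enumerate}
\item Draw a plan $\sigma$ with probability proportional to $\pi_r(\sigma)\exp\big(-\frac{\eps'}2\lft(\x;P,\sigma^K)\big)$.
\item Append $\sigma^K$ to $P$, and set $r\gets\lfloor15r/16\rfloor$.
\end{enumerate}
\item Output $P$.
\end{enumerate}
\end{minipage}}
\caption{A Private Covering Algorithm for Hereditary Systems.}\label{fig:cover}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The values of $r$ do not depend on $\x$, and the loop runs at most $R$ times. So $P$ has a fixed length, which is at most $KR$.

For any fixed list, replacing one key changes the leftover by at most one, because that key can be deleted from its part. Hence the weights in an iteration, and their sum, change by a factor of at most $e^{\eps'/2}$. Each iteration is therefore $(\eps',0)$-private given the earlier ones, and the algorithm is $(\eps,0)$-private by composition.

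We show that the invariant $\lft(\x;P)\le r$ is likely to be maintained. It holds initially. Suppose that it holds at the start of an iteration. Take a smallest multiset of leftover keys and pad it arbitrarily to $\y\in X^r$. By heredity, $\lft(\x;P,\sigma^K)\le\lft(\y;\sigma^K)$ for every $\sigma$. By Lemma~\ref{lem:prior}, the total weight of all plans is at least
\[
\tfrac18\exp(-64\ell^2r/K)\exp(-7\eps'r/16).
\]
The plans with leftover above $15r/16$ have total weight at most $\exp(-15\eps'r/32)$. One of them is drawn with probability at most
\[
8\exp\big(64\ell^2r/K-\eps'r/32\big)\le8\exp(-\eps'r/64)\le\beta/R.
\]
By a union bound, the final leftover is at most $r^*$ with probability at least $1-\beta$.
\end{proof}

The square of $\log|X|$ arises because Lemma~\ref{lem:prior} reveals up to $32\ell$ blocks, at a cost of $\ell$ per key. For general hereditary systems this loss is necessary, as we prove in Appendix~\ref{app:tight}.

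\begin{proposition}\label{prop:tight}
Let $d$ be a sufficiently large multiple of $5$, let $1/d\le\eps\le1$, and let $n=\lfloor d^2/(100\eps)\rfloor$. There is a hereditary system with $|X|=2^{2d}$ that fits independent samples and has the following property. If an $(\eps,0)$-private algorithm outputs $K$ plans with leftover at most $K$, with probability at least $1/2$ on every input, then $K=\Omega(\eps^{-1}\log^2|X|/\log n)$.
\end{proposition}

\section{From Differential Obliviousness to Independent Keys}\label{sec:converse}

We now prove the converse and deduce the main theorem.

\begin{theorem}\label{thm:converse}
Let $\mathcal B:X^n\to\Sigma$ be an $(\eps,1/4)$-private algorithm for a hereditary system. Suppose that $\Pr[\x\notin\F_{\mathcal B(\x)}]\le e^{-\eps}/8$ for every $\x$. Then for every $\mu$ there is a list $P$ of $L=\lceil32e^\eps\ln(4n)\rceil$ plans such that $\Pr_{\x\sim\mu^n}[\lft(\x;P)=0]\ge1/2$.
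\end{theorem}

\paragraph{Intuition.}
Run $\mathcal B$ on $L$ artificial datasets drawn from $\mu^n$. By privacy, the resulting plans say little about any one key of these datasets. Enough randomness remains to embed a fresh sample, independent of the plans, in their union.

\begin{proof}
Let $Y\sim\mu^n$ and $\sigma=\mathcal B(Y)$, and let $E$ be the event $Y\in\F_\sigma$. The \emph{history} at step $i$ is $T_i=(\sigma,Y_1,\dots,Y_{i-1})$. For a history $\tau$ that is possible under $E$, put $\nu_\tau(a)=\Pr[Y_i=a\mid T_i=\tau,E]$.

\begin{claim}\label{cl:posterior}
For every $i$ and $a\in X$, we have $\Pr[\nu_{T_i}(a)\ge\mu(a)/4\mid E]\ge e^{-\eps}/4$.
\end{claim}

\begin{proof}
Assume $\mu(a)>0$, as otherwise there is nothing to prove. Let $G$ be the set of possible histories $\tau$ with $\nu_\tau(a)\ge\mu(a)/4$. By Bayes' rule, each $\tau\notin G$ satisfies
\[
\Pr[T_i=\tau,E\mid Y_i=a]\le\tfrac14\Pr[T_i=\tau,E].
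\]
Also $\Pr[E\mid Y_i=a]\ge7/8$. Together these give $\Pr[T_i\in G\mid Y_i=a]\ge5/8$.

Apply privacy to the $i$-th key for each fixing of the other keys, which are independent of $Y_i$. Averaging yields $\Pr[T_i\in G]\ge e^{-\eps}(5/8-1/4)$. Subtracting $\Pr[\neg E]\le e^{-\eps}/8$ shows that $\Pr[T_i\in G,E]\ge e^{-\eps}/4$.
\end{proof}

Take $L$ independent copies $(\sigma_j,Y^j)$ of $(\sigma,Y)$ conditioned on $E$. Fix a step $i$. Given the $L$ histories, the keys $Y_i^1,\dots,Y_i^L$ are independent. Denote their distributions by $\nu^1,\dots,\nu^L$.

Put $C=Le^{-\eps}/32\ge\ln(4n)$, and let $B_i$ be the set of keys $a$ with $\sum_j\nu^j(a)<C\mu(a)$. For a fixed $a$, the number of $j$ with $\nu^j(a)\ge\mu(a)/4$ is binomial, with mean at least $8C$ by Claim~\ref{cl:posterior}. By the Chernoff bound it is below $4C$ with probability at most $e^{-C}$. Hence $\E[\mu(B_i)]\le e^{-C}$.

Let $W_i=\{Y_i^1,\dots,Y_i^L\}$. Given the histories, every $A\subseteq X$ satisfies
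\begin{equation}\label{eq:hall}
\Pr[W_i\cap A\ne\emptyset]\ \ge\ 1-e^{-C\mu(A\setminus B_i)}\ \ge\ (1-e^{-C})\mu(A\setminus B_i)\ \ge\ \mu(A)-\gamma_i,
\end{equation}
where $\gamma_i=\mu(B_i)+e^{-C}$. The middle inequality is concavity.

Consider the network in which the source supplies $\mu(a)$ to each key $a$, each key is joined with infinite capacity to the sets containing it, and each set $W$ can send $\Pr[W_i=W]$ to the sink. By~\eqref{eq:hall}, every cut has capacity at least $1-\gamma_i$. A maximum flow therefore extends to a coupling of $W_i$ with a key $x_i\sim\mu$ such that $\Pr[x_i\notin W_i]\le\gamma_i$. Draw $x_i$ from this coupling, given the histories and $W_i$, with fresh randomness.

The keys $x_1,\dots,x_{i-1}$ depend only on the histories at step $i$ and on independent coins. So $x_i$ has distribution $\mu$ given both these keys and the histories. It follows that $\x\sim\mu^n$, independently of $P=(\sigma_1,\dots,\sigma_L)$.

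Except with probability $\sum_i\E[\gamma_i]\le2ne^{-C}\le1/2$, each $x_i$ equals some $Y_i^j$. Assigning $x_i$ to such a $j$ splits $\x$ into sub-multisets of $Y^1,\dots,Y^L$. Since $Y^j\in\F_{\sigma_j}$, the leftover is zero. By independence, some fixed $P$ succeeds with probability at least $1/2$ over $\x\sim\mu^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma$ consist of the layouts of the given query algorithm that serve the empty multiset. Let $\F_\sigma$ be the family of multisets served by $\sigma$. This is a hereditary system.

For integers $k$ and $r$, consider a memory that holds $k$ images followed by an array of $r$ records. To answer a query, run the given algorithm on each image, scan the array, and combine the results with $\oplus$. This takes space $O(ks+r)$ and time $O(kt+r)$. (If $k$ or $r$ exceeds $n$, a plain scan of the dataset already meets these bounds.) The layout of this memory is determined by the list $P$ of the $k$ layouts. It serves $\x$ whenever $\lft(\x;P)\le r$: store each part in its image, and store the leftover records in the array, padded with null records.

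For the first part, choose $P$ by Theorem~\ref{thm:cover} and apply Lemma~\ref{lem:layout}. For the second part, Lemma~\ref{lem:layout} shows that the builder's choice of layout is $(\eps,\delta)$-private. A layout outside $\Sigma$ serves nothing, so we may replace it by a fixed member of $\Sigma$. Now apply Theorem~\ref{thm:converse}, and use the memory above with $k=L$ and $r=0$.
\end{proof}

\section{Differentially Oblivious Sums}\label{sec:sums}

In this section $0<\eps\le1$, the error is $1/n$, and $\Lambda$ is as in Theorem~\ref{thm:main}. By that theorem, we only have to handle independent keys.

\subsection{Halfspace Range Sums}

Here the keys are points of $[U]^d$ and the payloads lie in a commutative monoid. A query is a halfspace $\langle c,a\rangle\le c_0$, with integer coefficients of magnitude $U^{O(1)}$. The answer is the sum of the payloads in the halfspace.

\begin{corollary}
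For fixed $d\ge2$ and $\eta>0$, halfspace range sums have an $(\eps,0)$-differentially oblivious scheme with space $O(\Lambda n\log n)$ and time $O(\Lambda n^{1-1/d+\eta})$.
\end{corollary}

\begin{proof}
Approximate $\mu$, within statistical distance $1/(4n)$, by the uniform distribution on a large multiset $S$. Perturb its points slightly so that they are distinct. Matou\v sek's partition theorem~\cite{Mat92} splits any $N$ points into classes of between $k$ and $2k$ points, for $2\le k<N$. Each class lies in a simplex, and every hyperplane crosses $O((N/k)^{1-1/d})$ of the simplices.

Apply the theorem recursively, with $N/k$ a large constant, until each class has at most $|S|/n$ points. This gives a tree with $O(n)$ nodes. A search that descends only into crossed simplices visits $O(n^{1-1/d+\eta/2})$ of them.\footnote{Each simplex needs only $O(1)$ words. Clip it to a bounding box and round the vertices, keeping the effects of rounding and of the perturbation on $\langle c,\cdot\rangle$ below $1/8$ each. If all rounded vertices have value below $c_0+3/4$, the class is inside the query. If all have value above $c_0+1/4$, it is outside. Otherwise the hyperplane $\langle c,\cdot\rangle=c_0+1/2$ crosses the original simplex.}

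Except with probability $1/4$, the keys can be identified with $n$ independent uniform elements of $S$. Except with a further probability $1/4$, each leaf then receives $O(\log n)$ records. Store them in a padded bucket, and store at each node the sum of the payloads below it. The addresses read depend only on the query and the tree, and the tree depends only on $\mu$.
\end{proof}

\subsection{Dealing with Arbitrary Adaptive Data Structures}

A \emph{group sum problem} has payloads in $\{0,1\}$ and answers $\sum_iv_i\,g(q,x_i)$ in an abelian group with constant-time operations. Any further data of a record is regarded as part of its key. The next theorem makes no assumption on how the given data structure encodes its records.

\begin{theorem}\label{thm:compile}
Suppose that a group sum problem has a deterministic query algorithm with space $s$ and time $t$. Suppose that every dataset has a correct image on which the queries read at most $N$ distinct address sequences. Then the problem has an $(\eps,0)$-differentially oblivious scheme with space $O(\Lambda(s+Ntw))$ and time $O(\Lambda tw\log n)$.
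\end{theorem}

One can always take $N=O(s^t)$. If each query follows a root-to-leaf path in a stored tree, one can take $N=s$.

\paragraph{Intuition.}
We run each query on a decoy image that is unrelated to the data, and group the queries by the addresses they read there. Within a group, a few cells determine all the answers on a noticeable fraction of all datasets. This forces the contributions of a typical dataset to be spanned by a few of its records, and we store those records.

\begin{proof}
Fix $\mu$, and fix an image $D(\x,\vv)$ as in the hypothesis for every dataset. Pad executions to exactly $t$ reads. A \emph{transcript} is a sequence of $t$ address--content pairs. There are at most $2^c$ transcripts, where $c=t(w+\lceil\log s\rceil)=O(tw)$.

For a transcript $\tau$, let $Q_\tau$ be the set of queries that produce $\tau$ on images that agree with $\tau$. For a key $a$, let $\phi_\tau(a)=(g(q,a))_{q\in Q_\tau}$. Call a set $I\subseteq[n]$ \emph{dissociated} if the $2^{|I|}$ subset sums of $(\phi_\tau(x_i))_{i\in I}$ are distinct. Let $\rho_\tau(\x)$ be the largest size of a dissociated set.

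Draw $\x\sim\mu^n$ and a uniform $\vv\in\{0,1\}^n$. Call $\tau$ \emph{likely} if $D(\x,\vv)$ agrees with it with probability at least $2^{-c-1}$. By a union bound, some image $M_0=D(\x_0,\vv_0)$ agrees only with likely transcripts. Let $k=16(c+2)$.

\begin{claim}\label{cl:rank}
If $\tau$ is likely, then $\Pr[\rho_\tau(\x)\ge k]\le2^{-c-2}$.
\end{claim}

\begin{proof}
If $D(\x,\vv)$ agrees with $\tau$, then $\sum_iv_i\phi_\tau(x_i)$ equals a vector of answers determined by $\tau$. For fixed $\x$ this has probability at most $2^{-\rho_\tau(\x)}$, as one sees by fixing the payloads outside a largest dissociated set. So $\E[2^{-\rho_\tau(\x)}]\ge2^{-c-1}$, which implies
\[
\Pr[\rho_\tau(\x)\le c+2]\ge2^{-c-2}.
\]
We now use the standard double sampling argument. Generate independent $\x,\x'\sim\mu^n$ by drawing $n$ pairs of keys and splitting each pair with a fair coin. Fix the pairs. If some splitting gives $\rho_\tau(\x)\ge k$, fix $k$ dissociated entries that witness this. They lie in different pairs, so each goes to $\x'$ independently with probability $1/2$. By Hoeffding's inequality, $\rho_\tau(\x')\le k/4$ has probability at most $e^{-k/8}$. Averaging over the pairs,
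\[
\Pr[\rho_\tau(\x)\ge k]\cdot\Pr[\rho_\tau(\x')\le k/4]\le e^{-k/8}.
\]
Hence $\Pr[\rho_\tau(\x)\ge k]\le(2/e^2)^{c+2}\le2^{-c-2}$.
\end{proof}

By Claim~\ref{cl:rank}, with probability at least $3/4$ we have $\rho_\tau(\x)<k$ for every likely $\tau$. Fix such an $\x$ and $\tau$, and a maximal dissociated set $I$. By maximality, every $\phi_\tau(x_j)$ is a combination of $(\phi_\tau(x_i))_{i\in I}$ with coefficients in $\{-1,0,1\}$. So for \emph{every} $\vv$ there are integers $\lambda_i$ with $|\lambda_i|\le n$ and
\[
\sum_{j=1}^nv_j\,g(q,x_j)=\sum_{i\in I}\lambda_i\,g(q,x_i)\qquad\text{for all }q\in Q_\tau.
\]

The new memory contains $M_0$ and a trie of the at most $N$ address sequences that occur on $M_0$. Each leaf of the trie corresponds to a likely transcript. It holds a bucket with the pairs $(x_i,\lambda_i)$ for that transcript, padded to $k$ pairs. A query runs the original algorithm on $M_0$, follows its addresses down the trie by binary search, and evaluates the sum in the bucket that it reaches. The space is $O(s+Ntw)$ and the time is $O(tw\log n)$. The layout depends only on $M_0$, so this query algorithm is oblivious on independent keys.
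\end{proof}

\section{Lower Bounds on Differentially Oblivious Prefix Sum}\label{sec:lower}

In the prefix sum problem, keys and queries lie in $\{0,\dots,U-1\}$ and payloads lie in $\mathbb Z_{2^w}$. The answer to a query $a$ is $\sum_{i:x_i\le a}v_i$. The following bounds count only reads, and they hold for schemes that need not be payload-hiding.

\begin{theorem}\label{thm:lower}
Consider an $(\eps,\delta)$-differentially oblivious scheme for prefix sum with $\eps\le1$, error at most $1/4$, space $s\le2^w$, and at most $t\ge1$ reads per query. Then
\[
t=\Omega\big(\min\{n,\ 1/\delta,\ \log^*U-\log^*s\}\big).
\]
If $\delta=0$, then $t=\Omega\big(\min\{n,\ \log U/\log s\}\big)$.
\end{theorem}

Pad executions to exactly $t$ reads. Given keys $x_1\le\dots\le x_m$ with $m\le n$, consider the following experiment. Give them independent uniform payloads, order these $m$ records at random, and append $n-m$ copies of the record $(0,0)$. Run the builder. Then run every query $a$ once, and let its \emph{color} $\chi(a)$ be the address sequence that it reads. There are at most $N=s^t$ colors. The coloring $\chi$ is an $(\eps,\delta)$-private function of the multiset of $m$ keys.

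The \emph{rank} of a query $a$ is the number of $j\in[m]$ with $x_j\le a$. Call $\chi$ \emph{crowded} if some color is shared by queries of $2t+2$ different nonzero ranks. We first show that correctness limits crowding. We then show that privacy forces it.

\begin{claim}\label{cl:crowded}
For every choice of keys, $\chi$ is crowded with probability at most $1/2$.
\end{claim}

\begin{proof}
The answers $S_1,\dots,S_m$ for the nonzero ranks are independent and uniform in $\mathbb Z_{2^w}$. There are at most $2^{2tw}$ transcripts of $t$ address--content pairs. If some query of rank $j$ has an execution with transcript $\tau$, fix one such execution and let $u_j(\tau)$ be its output. That execution is possible on every image that agrees with $\tau$. So $S_j=u_j(\tau)$ whenever the image is correct and agrees with $\tau$.

If the image is correct and $\chi$ is crowded, then some $\tau$ has $u_j(\tau)$ defined for at least $2t+2$ nonzero ranks, and all of these equations hold. By a union bound this has probability at most $2^{2tw}2^{-(2t+2)w}\le1/4$. The image is incorrect with probability at most $1/4$.
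\end{proof}

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:lower}]
Let $m=2t+2$. We may assume that $m\le n$ and $m\delta\le1/8$, since otherwise the bound holds. Let $h=100m^3N^2$. For a set $\x$ of $m$ keys, put $\kappa_\x(a,b)=\Pr[\chi(a)=\chi(b)]$. Label each set $S=\{u_1<\dots<u_{m+2}\}$ by the vector
\[
\big(\lfloor h\,\kappa_{S\setminus\{u_i,u_j\}}(u_i,u_j)\rfloor\big)_{i<j}.
\]
There are at most $p=(h+1)^{(m+2)^2}$ labels. Let $H=m(h+1)+1$.

By the Erd\H os--Rado theorem~\cite{ER52}, in the form used in~\cite{ALMM19}, if $U$ is at least a tower of height $m+2$ with $3Hp\log p$ on top, then there is a set of $H$ elements whose $(m+2)$-subsets all have the same label. We show that no such set exists. Since $Hp\le s^{\mathrm{poly}(t)}$, this gives $\log^*U\le\log^*s+O(t)$, as required.

Suppose that there is such a set, and list it in increasing order as
\[
x_1<I_1<x_2<I_2<\dots<x_m<I_m<z,
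\]
where each $I_j$ is a block of $h$ elements. Let $\psi_j\in\mathbb R^N$ be the empirical distribution of the colors on $I_j$.

Fix $2\le j\le m$, and run the experiment on $\x'=\{x_1,\dots,x_m,z\}\setminus\{x_j\}$. All pairs $a<b$ from $I_{j-1}\cup I_j$ occupy the same two positions in $\x'\cup\{a,b\}$. Their values $\kappa_{\x'}(a,b)$ therefore lie in a common interval $[\kappa,\kappa+1/h]$. This gives $\E\langle\psi_{j-1},\psi_j\rangle\ge\kappa$. Allowing for the diagonal terms, it also shows that $\E\|\psi_{j-1}\|_2^2$ and $\E\|\psi_j\|_2^2$ are at most $\kappa+2/h$. Thus $\E\|\psi_{j-1}-\psi_j\|_2^2\le4/h$, and Markov's inequality gives
\[
\Pr_{\x'}\Big[\|\psi_{j-1}-\psi_j\|_2\ge\frac1{mN}\Big]\le\frac1{25m}.
\]
The set $\x=\{x_1,\dots,x_m\}$ is a neighbor of $\x'$. On $\x$ the same event thus has probability at most $e/(25m)+\delta$.

Summing over $j$, with probability at least $1-e/25-1/8>3/4$ on $\x$, all consecutive $\psi_j$ are within $1/(mN)$ of each other. In that case a color of mass at least $1/N$ in $\psi_1$ has positive mass in every $\psi_j$. Queries in $I_j$ have rank $j$, so $\chi$ is crowded. This contradicts Claim~\ref{cl:crowded}.
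\end{proof}

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:lower}]
Let $m=4t+4$ and $b=\lceil16e^{2\eps}s\rceil$. It suffices to derive a contradiction from $m\le n$ and $b^m\le U$. Consider only queries below $b^m$, written with $m$ digits in base $b$. Choose one such number $z$ uniformly. Let $x_j$ consist of the first $j$ digits of $z$ followed by zeros.

Call a position $j$ \emph{minimal} for $z$ and $\chi$ if $z_j$ is the least $j$-th digit among the queries that have color $\chi(z)$ and begin with $z_1,\dots,z_{j-1}$. If $j$ is not minimal, a query of that color has this prefix and a smaller $j$-th digit, so it has rank $j-1$. Hence $\chi$ is crowded whenever fewer than $m/2$ positions are minimal.

Fix any coloring. A number $z$ can be recovered, digit by digit, from its color, its set of minimal positions, and its digits at the other positions. So the fraction of $z$ with at least $m/2$ minimal positions is at most $s^t2^mb^{-m/2}$.

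The dataset of the experiment differs in at most $m$ records from $n$ copies of $(0,0)$. Every coloring is therefore at most $e^{\eps m}$ times as likely as it is on that fixed dataset. The probability, over $z$ and the experiment, of at least $m/2$ minimal positions is then at most
\[
e^{\eps m}s^t2^mb^{-m/2}\le2^{-m}<1/2.
\]
For some $z$, this contradicts Claim~\ref{cl:crowded}.
\end{proof}

For comparison, Appendix~\ref{app:upper} derives the following upper bounds from known techniques.

\begin{proposition}\label{prop:upper}
Prefix sum has a query algorithm with space $O(n\log n)$ and time $O(\log n)$ that is oblivious on independent keys. For $0<\eps\le1$ and $0<\delta,\beta<1/2$, it has a payload-hiding $(\eps,\delta)$-differentially oblivious scheme with error $\beta$, space $O(n)$, and time $\widetilde O(\log^*U)\cdot\mathrm{poly}(1/\eps,\log\frac n{\beta\delta})$.
\end{proposition}

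For example, take $U=2^n$, polynomial space, and $\eps=1$. With $\delta=n^{-2}$ the query time is polylogarithmic in $n$, whereas with $\delta=0$ it is $\Omega(n/\log n)$. So the overheads in the first part of Theorem~\ref{thm:main} and in Corollary~\ref{cor:pure} must grow almost linearly in $\log|X|$, whatever transformation is used.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:layout}}\label{app:layout}

\begin{proof}
Queries keep no state and do not change the image. The adversary's view can therefore be sampled from the layout, so a private layout gives a private view.

Conversely, there are finitely many queries and finitely many layouts. An adversary can ask each query $k$ times and output the layout closest to the observed frequencies. Its output is right with probability tending to one as $k\to\infty$. The privacy inequality for this output passes to the limit.
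\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Let $X=\mathbb F_2^{2d}$ with a nondegenerate alternating form $\langle\cdot,\cdot\rangle$, and let $b=\lceil2\log n\rceil+3$. A plan is a set $T\subseteq X$ with $|T|\le2^{1.2d}$. A multiset belongs to $\F_T$ if it does not have $b$ pairwise orthogonal entries outside $T$. Note that $n\le d^3$.

We first show that this system fits independent samples. Given $\mu$, let $T=\{a:\mu(a)\ge2^{-1.2d}\}$, and let $\mu'$ be the unnormalized restriction of $\mu$ to $X\setminus T$. The probability that $b$ samples avoid $T$ and are pairwise orthogonal is
\[
\sum_{a_1,\dots,a_b}\ \prod_i\mu'(a_i)\prod_{i<j}\frac{1+(-1)^{\langle a_i,a_j\rangle}}2.
\]
Expand the last product as an average over sets of pairs. The empty set contributes at most $2^{-\binom b2}$. For a set containing a pair $\{i,j\}$, fix all variables other than $a_i$ and $a_j$. The matrix $((-1)^{\langle a,a'\rangle})$ has operator norm $2^d$, so the remaining sum has absolute value at most $2^d\|\mu'\|_2^2\le2^{-d/5}$. Hence, for large $d$,
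\[
\Pr[\x\notin\F_T]\le n^b\big(2^{-\binom b2}+2^{-d/5}\big)\le1/2.
\]

For the lower bound, choose a uniformly random $d$-dimensional subspace on which the form vanishes. Draw the entries of $\x$ independently and uniformly from it. Suppose that $K\le n/(2b)$. All entries are pairwise orthogonal, so a plan $T$ can take fewer than $b$ entries outside $T$. Whenever the algorithm succeeds, the union $T^*$ of its plans thus contains at least half of the entries. Also $|T^*|\le n2^{1.2d}$.

Fix any set $T^*$ of at most this size, and let $k=d/5$. Condition on $x_1,\dots,x_i$ for some $i<k$, and let $S$ be their span. The next entry lies in $S$ with probability at most $2^{-0.8d}$. Otherwise it is uniform on $S^\perp\setminus S$, because by Witt's theorem the isometries that fix $S$ pointwise act transitively on this set. The set has at least $2^{1.8d}$ elements. So the next entry lies in $T^*$ with probability at most $2^{-0.8d}+n2^{-0.6d}\le2^{-d/2}$. The first $k$ entries therefore all lie in $T^*$ with probability at most $2^{-d^2/10}$.

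Given that at least half of the entries lie in $T^*$, the first $k$ do so with probability at least $4^{-k}$, by exchangeability and $n\ge4k$. So $T^*$ contains half of the entries with probability at most $4^k2^{-d^2/10}$. By privacy, each output is at most $e^{\eps n}\le e^{d^2/100}$ times as likely on $\x$ as on a fixed dataset. The algorithm thus succeeds with probability at most $e^{d^2/100}4^k2^{-d^2/10}<1/2$, a contradiction. Hence $K>n/(2b)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Both structures are balanced search trees. A node has a pivot and stores the sum of the payloads of its records whose keys are at most the pivot. It passes records with smaller keys to the left and records with larger keys to the right. Leaves are padded buckets. A query $a$ adds the stored sum and moves right if $a$ is at least the pivot, and moves left otherwise. It ends by scanning a bucket. The layout is determined by the pivots.

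For independent keys, take $O(n)$ quantiles of $\mu$ as pivots, so that every leaf has mass at most $1/n$. Buckets of size $O(\log n)$ then suffice with probability at least $1/2$.

For worst-case keys we use recursive private medians, as in~\cite{KSS22}. Cohen et al.~\cite{CLNSS23} give an $(\eps',\delta')$-private algorithm that, given $B=\widetilde O(\log^*U)\cdot\mathrm{poly}(1/\eps',\log\frac1{\beta'\delta'})$ keys, returns a point between their minimum and maximum with probability at least $1-\beta'$. Let $R=\lceil\log n\rceil$, $\eps'=\eps/(2R)$, $\delta'=\delta/(3R)$, and $\beta'=\beta/(2n)$. If $B\ge n$, use a linear scan.

Otherwise build a tree of depth $\lceil\log(n/B)\rceil$. Choose each pivot by running this algorithm on the middle $B$ keys of the node, in random order, padding with zeros if the node has fewer keys. With probability at least $1-\beta$ all calls succeed. A node with $r$ keys then passes at most $(r+B)/2$ to each child, so buckets of size $2B$ suffice. The space is $O(n)$ and the time is $O(B+\log n)$.

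Fix the pivots above some level. Replacing a key removes at most one key from a node of this level and adds at most one. Each of these two changes replaces at most one element of the middle $B$ keys of that node. So each level is $(2\eps',3\delta')$-private. Composition over the at most $R$ levels and Lemma~\ref{lem:layout} complete the proof.
\end{proof}

\end{document}
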